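\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\add}{\mathrm{add}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How much of the Successor Representation\\can Slow Feature Analysis recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow feature analysis (SFA) and the successor representation (SR) share their eigenvectors when the underlying Markov chain is reversible. Most behaviour is not reversible, and since SFA cannot tell a process from its time reversal, it has been unclear what slow features reveal about the true SR. This paper answers the question for all stationary Markov processes. If the correlation at time-lag $\tau$ is weighted by $\gamma^\tau/\tau$, then the SFA eigenvalues determine every singular value of SR to within a factor of $3/2$. Moreover, the successor features of the first $J$ slow features approximate value functions with a worst-case error at most $9/4$ times that of the best $J$ basis functions. These factors are independent of the state space, the dynamics, the discount factor $\gamma$, and $J$, and the guarantee extends to restricted function spaces. The proofs use inequalities for the operator logarithm, which are obtained with their best constants. By contrast, the established variants of SFA can lose a factor that is polynomial in the horizon, and the weights $\gamma^\tau/\tau$ are, up to scale, the only ones that are exact for all random walks with drift on a torus.
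\end{abstract}

\tableofcontents

\section{Introduction}

A learning agent cannot store a separate prediction for every situation and every goal, so it has to summarize its environment with a limited number of features. Two principles for choosing them have been influential in both machine learning and neuroscience. One asks for features that change slowly, and the other for features that predict long-term outcomes. This paper shows that, with the right measure of slowness, the first principle yields a nearly optimal solution to the second in every stationary Markov environment.

Slow feature analysis (SFA) extracts uncorrelated functions of a time series that are as strongly correlated over time as possible \citep{Wiskott2002}. It has been used to model the spatial representations of the hippocampal formation \citep{Franzius2007}. It is also closely related to graph Laplacians \citep{Sprekeler2011}, whose eigenfunctions are standard features in reinforcement learning (RL) \citep{Mahadevan2007,Wu2019}.

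The successor representation (SR) is the linear map that sends a reward function to its value function \citep{Dayan1993}, and it too serves as a model of the hippocampal formation \citep{Stachenfeld2017}. In large environments it is compressed by applying it to a few base features, which gives their \textit{successor features} \citep{Barreto2017}. The quality of the compression depends on the base features, and Laplacian eigenfunctions are empirically among the best choices \citep{Touati2023}.

\citet{Seabrook2024} made the relation between the two methods precise for one-hot encoded finite Markov chains. They showed that SFA with exponentially weighted time-lags diagonalizes the average of SR and its time reversal. For a reversible chain this is SR itself. Otherwise it is a different matrix, and its relevance to the true SR was left open, as was the relation of SFA on general inputs to successor features. The non-reversible case is the typical one: it arises from drift, from momentum, from goal-directed behaviour, and even from including the action in the state. The usual practice is to symmetrize the dynamics and to treat the outcome as an approximation \citep{Wu2019,Cote2026}.

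The current paper shows that the symmetrizations performed by the established variants of SFA can be arbitrarily bad, whereas a different one is always accurate up to a small absolute constant. Section~\ref{sec:SR} introduces SR and the benchmark against which features are judged. Section~\ref{sec:SFA} introduces SFA and a new variant, \textit{logarithmic SFA}. Section~\ref{sec:results} contains the results, of which Theorem~\ref{thm:main} is the main one, and Section~\ref{sec:disc} relates them to earlier work. All proofs are given in the appendices.

\section{Successor Representation (SR)}
\label{sec:SR}

\subsection{Markov processes and time reversal}

Let $s_0,s_1,\dots$ be a stationary Markov process on any measurable state space, with stationary distribution $\nu$. In RL this is the sequence of states, or of state-action pairs, visited under a fixed policy. Features and rewards are elements of the real Hilbert space $L^2(\nu)$, to which all inner products and norms refer. The transition operator
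\[
(Pf)(s)=\mathbb{E}[f(s_{t+1})\mid s_t=s]
\]
satisfies $\|P\|\le1$. Its adjoint $P^*$ describes the time reversal, and the process is reversible if $P=P^*$. For any operator $T$, write
\[
T_\add=\tfrac12(T+T^*),\qquad |T|=(T^*T)^{1/2}.
\]
The first of these is the additive reversibilization used by \citet{Seabrook2024}. The orthogonal projection onto a subspace $W$ is denoted by $E_W$.

\subsection{Definition of SR and successor features}

For a discount factor $\gamma\in(0,1)$, SR is the operator
\[
M=\sum_{\tau=0}^\infty\gamma^\tau P^\tau=(I-\gamma P)^{-1},
\]
and $1/(1-\gamma)$ is called the \textit{horizon}. The value function of a reward $r$ is $Mr$. If base features $g_1,\dots,g_J$ span a space $V$, then their successor features $Mg_1,\dots,Mg_J$ span $MV$. Their \textit{predecessor features} $M^*g_1,\dots,M^*g_J$, which are expected discounted sums over the past, span $M^*V$.

\subsection{Singular values of SR and optimal features}

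For a bounded self-adjoint operator $B$ and a bounded operator $T$, let
\begin{equation}\label{eq:maxmin}
\lambda_j(B)=\sup_{\dim U=j}\ \min_{f\in U,\,\|f\|=1}\ip{f}{Bf},\qquad
\sigma_j(T)=\sup_{\dim U=j}\ \min_{f\in U,\,\|f\|=1}\|Tf\|.
\end{equation}
On a finite state space these are the eigenvalues and singular values in decreasing order. Indices are always assumed not to exceed the dimension.

Suppose that value functions are fitted by least squares in a space $W$ of dimension $J$. The error for the reward $r$ is $R_Wr$, where
\[
R_W=(I-E_W)M.
\]
Thus $\|R_W\|=\sigma_1(R_W)$ is the worst error over rewards of unit norm. On a finite state space, $\sum_j\sigma_j(R_W)^2$ is the mean squared error for white-noise rewards. Since $R_W$ agrees with $M$ on a subspace of codimension $J$,
\begin{equation}\label{eq:benchmark}
\sigma_j(R_W)\ge\sigma_{J+j}(M)\qquad\text{for all }j.
\end{equation}
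Equality holds when $W$ is spanned by the $J$ leading left singular functions of $M$. It is therefore the singular values of SR that measure how well it can be compressed. The \textit{loss} of $W$ is defined as
\[
\loss(W)=\frac{\|R_W\|}{\sigma_{J+1}(M)},
\]
which lies between $1$ and $(1+\gamma)/(1-\gamma)$.

\section{Slow Feature Analysis (SFA)}
\label{sec:SFA}

\subsection{SFA with a general filter}

The time-lagged correlation of a feature $g$ is $\mathrm{C}_\tau(g)=\mathbb{E}[g(s_t)g(s_{t+\tau})]=\ip{g}{P^\tau g}$. For an ergodic process it is the large data limit of the corresponding time average. A \textit{filter} is an absolutely summable real sequence $\kappa=(\kappa_\tau)_{\tau\ge1}$, and each filter defines a variant of SFA \citep{Blaschke2006}.

\medskip\noindent\textbf{Filtered SFA problem}: \textit{Given a function space $\mathcal F\subseteq L^2(\nu)$, find orthonormal $g_1,\dots,g_J\in\mathcal F$ that maximize}
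\[
\sum_{j=1}^J\sum_{\tau\ge1}\kappa_\tau\mathrm{C}_\tau(g_j)=\sum_{j=1}^J\ip{g_j}{F_\kappa g_j},
\qquad\textit{where}\quad F_\kappa=\sum_{\tau\ge1}\kappa_\tau(P^\tau)_\add .
\]

In the terminology of \citet{Seabrook2024} this is a Type 2 problem, meaning that a zero mean is not imposed. Their three variants correspond to a single weight at time-lag $1$ (SFA), a single weight at time-lag $\tau$ ($\tau$SFA), and weights $\kappa_\tau=\beta^\tau$ with $\beta\in(0,1)$ (linear filtering SFA, or LFSFA). The last has $F_\kappa=M_\add-I$ when $\beta=\gamma$. For a one-hot input, $\mathcal F$ is unrestricted and the solutions span a leading eigenspace of $F_\kappa$. This \textit{solution space} is unique if $\lambda_J(F_\kappa)>\lambda_{J+1}(F_\kappa)$. Note that $P$ and $P^*$ give the same problem for every filter.

\subsection{Logarithmic SFA}

\textit{Logarithmic SFA} (LogSFA) is the variant with weights $\kappa_\tau=\gamma^\tau/\tau$. Its operator, and the objective of a single feature, are
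\begin{equation}\label{eq:H}
H=\sum_{\tau\ge1}\frac{\gamma^\tau}{\tau}(P^\tau)_\add=(\log M)_\add,
\qquad h(g)=\ip{g}{Hg}=\sum_{\tau\ge1}\frac{\gamma^\tau}{\tau}\mathrm{C}_\tau(g).
\end{equation}
No new algorithm is needed to solve it. LogSFA is ordinary SFA applied to the time series after subsampling at independent random gaps, where a gap of length $\tau$ has probability proportional to $\gamma^\tau/\tau$.

The choice can be motivated by a mode of $P$ with complex eigenvalue $z$. SR amplifies this mode by $1/|1-\gamma z|$, which is reduced both by decay and by rotation. SFA gives the mode the score $\re z$, which near $z=1$ is insensitive to rotation at first order. LogSFA gives it the score $\log(1/|1-\gamma z|)$, and so ranks it correctly. This reasoning only applies when the modes are orthogonal. In general they can be almost parallel, and $P$ need not be diagonalizable at all.

In practice the objective is not maximized exactly, because the function space, the data, and the optimizer are limited. If $V$ has an orthonormal basis $g_1,\dots,g_J$, its \textit{suboptimality} is
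\[
\eta(V)=\sum_{j=1}^J\lambda_j(H)-\sum_{j=1}^J h(g_j)\ge0.
\]
On a finite state space, the unrestricted solutions have $\eta=0$. On any state space the infimum of $\eta$ is $0$.

\section{Results}
\label{sec:results}

Section~\ref{sec:spectral} compares the spectra of LogSFA and SR, and Section~\ref{sec:features} derives the consequences for value functions. Section~\ref{sec:limits} shows that both the new filter and the passage to successor features are needed. Unless stated otherwise, the results hold for every stationary Markov process and every $\gamma\in(0,1)$.

\subsection{Spectral equivalence}
\label{sec:spectral}

Let $\theta_*$ be the unique zero in $(0,e)$ of the function
\begin{equation}\label{eq:K}
\Phi(\theta)=\int_0^\infty\log\Big(1-\frac{2\theta\log x}{x^2}\Big)\,dx,
\qquad\text{and let}\qquad K=\sqrt{e/\theta_*}.
\end{equation}
Lemma~\ref{lem:K} shows that $K$ is well-defined and that $K<3/2$. Numerically, $K\approx1.47$.

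\begin{theorem}\label{thm:single}
Every feature $g$ with $\|g\|=1$ satisfies
\begin{equation}\label{eq:single}
\frac{1}{K\,\|g-\gamma Pg\|}\ \le\ e^{h(g)}\ \le\ K\,\|Mg\|,
\end{equation}
and the same holds with $P^*$ and $M^*$. The statement is false for every constant smaller than $K$ (proof: see Appendices~\ref{app:equiv} and~\ref{app:sharp}).
\end{theorem}

The number $e^{h(g)}$ can be read as the time scale of $g$, and it depends only on the autocorrelation of the output signal. The theorem says that a feature with a small Bellman residual $\|g-\gamma Pg\|$ has a long time scale, and that a feature with a long time scale is strongly amplified by SR.

\begin{theorem}\label{thm:spectrum}
For every $j$,
\begin{equation}\label{eq:spectrum}
K^{-1}e^{\lambda_j(H)}\le\sigma_j(M)\le K\,e^{\lambda_j(H)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:operator}
\big\|H-\log|M|\big\|\le\frac\pi2,\qquad\big\|H-\log|M^*|\big\|\le\frac\pi2,
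\end{equation}
and the constant $\pi/2$ is best possible (proof: see Appendices~\ref{app:equiv} and~\ref{app:sharp}).
\end{theorem}

For a reversible process $H=\log M$, so Theorem~\ref{thm:spectrum} extends the known equivalence of SFA and SR to all processes, with singular values in place of eigenvalues. Equation~\eqref{eq:operator} also constrains the features. If $Hg=\lambda g$ and $\|g\|=1$, then $\|(\log|M|-\lambda)g\|\le\pi/2$. A slow feature is thus a mixture of singular functions of SR whose logarithmic singular values lie within $\pi/2$ of $\lambda$ in root mean square.

\subsection{Near-optimal successor features}
\label{sec:features}

\begin{theorem}\label{thm:main}
For every feature space $V$ of dimension $J$ and every $j$,
\begin{equation}\label{eq:main}
\sigma_j(R_{MV})\le K^2e^{\eta(V)}\,\sigma_{J+j}(M).
\end{equation}
In particular, the successor features of an unrestricted LogSFA solution have $\loss(MV)<9/4$. Moreover,
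\begin{equation}\label{eq:twosided}
\big\|M-E_{MV}\,M\,E_{M^*V}\big\|\le\sqrt2\,K^2e^{\eta(V)}\,\sigma_{J+1}(M)
\end{equation}
(proof: see Appendix~\ref{app:main}).
\end{theorem}

Three details are worth pointing out. Firstly, \eqref{eq:main} matches the lower bound \eqref{eq:benchmark} for all $j$ at once, so it controls the average error as well as the worst error. Secondly, it needs no spectral gap and makes no assumption on how $V$ was obtained. It applies, for example, to the outputs of a neural network, provided that the objective is within an additive constant of its optimum. Thirdly, \eqref{eq:twosided} is a nearly optimal rank-$J$ model of the directed SR. It predicts the value function of a new reward as a combination of $J$ successor features, with coefficients that are fixed linear functions of the correlations between the reward and $J$ predecessor features.

The features do not have to be learnt again when the horizon is shortened, and the discount factor can even be removed from the objective.

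\begin{theorem}\label{thm:horizons}
Let $0<\gamma'<\gamma$, let $M'=(I-\gamma'P)^{-1}$, and let $V$ have dimension $J$ and suboptimality $\eta$ for the discount factor $\gamma$. Then for every $j$,
\[
\sigma_j\big((I-E_{M'V})M'\big)\le\sqrt{1+K^4e^{2\eta}}\ \sigma_{J+j}(M').
\]
For $\eta=0$ the factor is less than $5/2$. For a finite ergodic chain, the bound with $\eta=0$ holds for all $\gamma'\in(0,1)$ simultaneously if $V$ is spanned by the constant function and $J-1$ orthonormal zero-mean features that maximize $\sum_i\sum_{\tau\ge1}\mathrm{C}_\tau(g_i)/\tau$ (proof: see Appendix~\ref{app:main}).
\end{theorem}

Thus a single ordered list of features, obtained from an objective with no parameters, is nearly optimal for every $J$ and every horizon. The next result describes the effect of a restricted function space, such as a polynomial expansion of a sensory input.

\begin{theorem}\label{thm:restricted}
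Suppose that $H$ has orthonormal eigenfunctions $e_1,\dots,e_J$ with eigenvalues $\lambda_1(H),\dots,\lambda_J(H)$. Let $\mathcal F$ be a linear space with $J\le\dim\mathcal F<\infty$, and let $\xi^2=\sum_{j\le J}\dist(e_j,\mathcal F)^2$. Then every LogSFA solution space $V$ in $\mathcal F$ satisfies
\[
\eta(V)\le2\xi^2\log\frac1{1-\gamma},\qquad\text{and hence}\qquad\loss(MV)<\tfrac94(1-\gamma)^{-2\xi^2}
\]
(proof: see Appendix~\ref{app:restricted}).
\end{theorem}

To keep the loss bounded, the squared approximation error $\xi^2$ therefore only has to shrink like the inverse logarithm of the horizon.

\subsection{Limits of other choices}
\label{sec:limits}

In this section the function space is unrestricted. None of the established variants of SFA has a guarantee like Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fail}
Let $\gamma\in[\frac12,1)$. For each of the following variants there are a finite ergodic chain and a number $J$ for which the solution space $V$ is unique and satisfies:
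\begin{enumerate}
\item $\loss(MV)\ge\frac14(1-\gamma)^{-1/2}$ for SFA, for $\tau$SFA with any $\tau$, and for LFSFA with $\beta=\gamma$,
\item $\loss(MV)\ge\frac14(1-\gamma)^{-1/4}$ for LFSFA with any $\beta\in(0,1)$
\end{enumerate}
(proof: see Appendix~\ref{app:fail}).
\end{theorem}

The first point covers both the Laplacian eigenfunctions and the eigenvectors of $M_\add$. The weights of LogSFA are singled out already by the simplest non-reversible environments.

\begin{theorem}\label{thm:unique}
Call a filter \emph{exact} if, for every ergodic translation-invariant random walk on a torus $\mathbb Z_n^2$ and every $J$ with a unique solution space $V$, equality holds in \eqref{eq:benchmark} for $W=MV$ and all $j$. A non-zero filter is exact if and only if $\kappa_\tau=c\,\gamma^\tau/\tau$ for some $c>0$ (proof: see Appendix~\ref{app:unique}).
\end{theorem}

Finally, one might hope to fit value functions directly in $V$, with error $(I-E_V)Mr$. One might also project the reward onto $V$ before applying SR, with error $M(I-E_V)r$.

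\begin{theorem}\label{thm:direct}
For every $\gamma\in(0,1)$ there is an ergodic chain with three states such that every two-dimensional space $V$ satisfies
\[
\max\big\{\|(I-E_V)M\|,\ \|M(I-E_V)\|\big\}\ge\tfrac1{10}(1-\gamma)^{-1/2}\,\sigma_3(M)
\]
(proof: see Appendix~\ref{app:direct}).
\end{theorem}

Reversing time exchanges these two norms and leaves every SFA problem unchanged. Hence, whichever filter is used, each of the two shortcuts fails on this chain or on its reversal. Slowness can select the base features, but the direction of time has to enter when they are used, as it does in Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:disc}

\subsection{Key contributions}

This paper shows that time-symmetric correlations suffice to compress the SR of any stationary Markov process almost optimally. The step that makes this possible is to symmetrize the logarithm of SR. It removes the restrictions to reversible dynamics and to one-hot inputs from the relation between SFA and SR, at the cost of a small constant factor. It also gives an answer to the question of \citet{Seabrook2024} about successor features: the outputs of LogSFA are nearly optimal base features, whereas those of SFA, $\tau$SFA, and LFSFA need not be.

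\subsection{Relation to prior work}

\subsubsection{Conceptual relations}

The proposal that slow features are good for approximating value functions was developed by \citet{Boehmer2013}, who showed for self-adjoint transitions that SFA minimizes an averaged upper bound on the error. The leading singular functions of SR are an established benchmark for representations \citep[see][]{LeLan2023}. Forward-backward representations aim at a low-rank model of SR directly, by training two sets of features \citep{Touati2023}. Theorem~\ref{thm:main} shows that one set of features, selected by slowness alone, comes within a constant factor of this benchmark.

\citet{Ollivier2025} identified the optimal base features for a different criterion, namely the return of a strongly regularized policy when the reward is projected onto the features. For deterministic environments and $\gamma\to1$, these are eigenfunctions of $M_\add$. This does not conflict with Theorem~\ref{thm:fail}, which concerns the error in the value function.

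In molecular dynamics, SFA underlies a variational principle for the time scales of reversible processes \citep{Noe2013}, and summing over time-lags makes it more robust \citep{Lorpaiboon2020}. Its non-reversible counterpart targets the singular values of $P^\tau$ at a chosen time-lag \citep{WuNoe2020}. Theorem~\ref{thm:spectrum} instead gives a variational principle, up to the factor $K$, for the singular values of SR. These are discounted and higher-order versions of the relaxation time of \citet{Chatterjee2023}. Reversibilizing a chain after a random number of steps appears in \citet{Hermon2023}, where a geometric distribution is tuned to the chain to capture a single relaxation time. Theorem~\ref{thm:fail} concerns filters fixed in advance, and does not exclude tuning of this kind.

\subsubsection{Technical relations}

The closest mathematical precedent is Kato's theory of accretive operators $A$. \citet{Kato1961a,Kato1961b} showed that $\|A^\alpha f\|$, $\|A^{*\alpha}f\|$, and $\||A|^\alpha f\|$ are comparable for $0<\alpha<1/2$. Letting $\alpha\to0$ in his estimates leads to a bound of the form \eqref{eq:operator} with a larger constant, so the new part of \eqref{eq:operator} is the sharp value $\pi/2$. \citet{Kato1971} also proved the sharp inequality $\|f\|^2\le2\|Af\|\|A^{-1}f\|$. For general accretive operators, no quantity whatsoever can therefore be placed in the middle of \eqref{eq:single} with a constant below $\sqrt2$, which is close to $K$. In matrix analysis, \citet{Cohen1988} bounds products of singular values of $e^X$ from above in terms of $X_\add$. Comparisons between the singular values of $A$ and the eigenvalues of $A_\add$ need a sector condition \citep{Drury2014}, whose constant can grow with the horizon.

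The proof of Theorem~\ref{thm:single} adapts the argument behind the Kolmogorov--Szeg\H{o} prediction formula \citep[see][]{Garnett2007}. The proof of \eqref{eq:operator} uses the classical model of a contraction semigroup as a shift \citep{SzNagy1970}.

\subsection{Future perspectives}

The constants in \eqref{eq:single} and \eqref{eq:operator} are sharp, but no such claim is made for \eqref{eq:spectrum} or \eqref{eq:main}. The results also concern prediction under a fixed policy, with least-squares fits in $L^2(\nu)$. Extending them to control, or to weights found by bootstrapping, would require further ideas.

Hyperbolic weights are mixtures of exponential ones \citep[see][]{Fedus2019}, and here $\gamma^\tau/\tau=\int_0^\gamma\beta^{\tau-1}d\beta$. The LogSFA objective is therefore the correlation of an output with the sum of its own exponential memory traces, when their decay factors are spread uniformly. It would be interesting to know whether learning rules with such a spread of time constants produce spatial representations that adapt to directed movement in the way SR does.

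\appendix

\section{Operator Inequalities}

\subsection{Preliminaries}

Three standard facts about \eqref{eq:maxmin} are used. Firstly, $\sigma_j(T)=\sigma_j(T^*)$. Secondly, substituting $f\mapsto Af$ for an invertible $A$ gives
\begin{equation}\label{eq:inverse}
1/\sigma_j(A^{-1})=\inf_{\dim U=j}\ \max_{f\in U,\,\|f\|=1}\|Af\|.
\end{equation}
Thirdly, by Ky Fan's principle, $\sum_{i\le j}\lambda_i(B)$ is the supremum of $\sum_{i\le j}\ip{f_i}{Bf_i}$ over orthonormal families. In infinite dimensions this follows from the matrix case, since $\lambda_i(B)$ is the supremum of the $i$-th eigenvalues of the finite-dimensional compressions of $B$, and these increase with the subspace.

A bounded operator $A$ on a real Hilbert space is \textit{strictly accretive} if $A_\add\succeq cI$ for some $c>0$. The resolvent $(A+z)^{-1}$ of its complexification is then uniformly bounded on $\re z\ge0$, and its principal logarithm is
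\begin{equation}\label{eq:log}
\log A=\int_0^\infty\big[(1+t)^{-1}-(A+t)^{-1}\big]\,dt.
\end{equation}
The operators $A^*$, $A^{-1}$, and $tA$ for $t>0$ are also strictly accretive, with logarithms $(\log A)^*$, $-\log A$, and $\log t+\log A$. The operator $I-\gamma P$ is strictly accretive, and $H=-(\log(I-\gamma P))_\add$.

\subsection{The constant $K$}

\begin{lemma}\label{lem:K}
The function $\Phi$ has exactly one zero $\theta_*$ in $(0,e)$, and it is negative on $(\theta_*,e)$. Moreover, $\theta_*>1.21$, so that $K^2<e/1.21<9/4$.
\end{lemma}

\begin{proof}
Since $2x^{-2}\log x\le1/e$, the integral \eqref{eq:K} is well-defined and absolutely convergent for $0\le\theta<e$. It is strictly concave in $\theta$ and $\Phi(0)=0$, so it suffices to show that $\Phi(1.21)>0>\Phi(2)$. Substituting $x=e^{-t}$ for $x<1$, and expanding the logarithm for $x>1$, gives
\[
\Phi(\theta)=2+\int_0^\infty e^{-t}\log(e^{-2t}+2\theta t)\,dt-\sum_{n\ge1}b_n,
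\qquad b_n=\frac1n\int_1^\infty\Big(\frac{2\theta\log x}{x^2}\Big)^ndx=\frac{(2\theta)^n(n-1)!}{(2n-1)^{n+1}}.
\]
For $\theta=2$, Jensen's inequality gives $\Phi(2)\le2+\log(13/3)-4<0$.

Now let $\theta=1.21$. The integral form of $b_n$ shows that $b_{n+1}\le(\theta/e)b_n\le b_n/2$, so
\[
\sum_nb_n\le b_1+b_2+b_3+b_4+2b_5<2.42+0.2170+0.0454+0.0123+0.0076<2.703.
\]
In the remaining integral, use $e^{-2t}+2.42t\ge1+0.42t$ for $t\le\frac12$, and $e^{-2t}+2.42t\ge2.42t$ for $t\ge\frac12$. Together with $e^{-t}\ge1-t$, this bounds the integral from below by
\[
\int_0^\infty e^{-t}\log(2.42t)\,dt+\int_0^{1/2}(1-t)\log\frac{1+0.42t}{2.42t}\,dt.
\]
The first term is $\log2.42$ minus Euler's constant, which exceeds $0.3065$. After integration by parts, the second is
\[
\int_0^{1/2}\frac{1-t/2}{1+0.42t}\,dt=\frac{1.84\log1.21}{0.84\cdot0.42}-\frac1{1.68}>0.3989.
\]
Hence $\Phi(1.21)>2.705-2.703>0$.
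\end{proof}

\subsection{The logarithm on a single vector}

\begin{lemma}\label{lem:vector}
If $A$ is strictly accretive and $\|f\|=1$, then $\exp\ip{f}{(\log A)f}\le K\|Af\|$.
\end{lemma}

\begin{proof}
Work in the complexification, with the inner product linear in its second argument. Put $S=A_\add$, $b=\ip{f}{Sf}>0$, and $\ell=\ip{f}{(\log A)f}$.

\textit{Step 1: spectral densities.} For any vector $v$, define
\[
\rho_v(\omega)=\frac1\pi\re\ip{v}{(A+i\omega)^{-1}v}=\frac1\pi\big\|S^{1/2}(A+i\omega)^{-1}v\big\|^2 .
\]
This function is non-negative, bounded, and $O(\omega^{-2})$. Poisson's formula for bounded harmonic functions on the right half-plane gives
\[
\re\ip{v}{(A+t)^{-1}v}=\int_{\mathbb R}\frac{t}{t^2+\omega^2}\,\rho_v(\omega)\,d\omega\qquad(t>0).
\]
Multiplying by $t$ and letting $t\to\infty$ shows that $\int\rho_v=\|v\|^2$. Inserting the formula into \eqref{eq:log} and using Fubini's theorem then gives
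\begin{equation}\label{eq:ell}
\ell=\int_{\mathbb R}\log|\omega|\,\rho_f(\omega)\,d\omega.
\end{equation}

\textit{Step 2: subharmonicity.} Define
\[
p(z)=b^{-1}\ip{Sf}{z(A+z)^{-1}f},\qquad w(z)=\log|p(z)|-\re p(z)+1.
\]
The function $p$ is holomorphic near the closed right half-plane and near infinity, where $p(z)=1+O(1/|z|)$. Therefore $w(z)=O(|z|^{-2})$ at infinity. On the imaginary axis $w$ has only finitely many logarithmic singularities, so it is integrable there. Since $p$ is bounded and holomorphic, $\re p$ equals the Poisson integral of its boundary values, and $\log|p|$ is at most the Poisson integral of its boundary values. Thus
\[
t\,w(t)\le\frac1\pi\int_{\mathbb R}\frac{t^2}{t^2+\omega^2}\,w(i\omega)\,d\omega\qquad(t>0).
\]
Letting $t\to\infty$ yields
\begin{equation}\label{eq:sub}
\int_{\mathbb R}w(i\omega)\,d\omega\ge0.
\end{equation}

\textit{Step 3: a pointwise bound.} For $\omega\neq0$, let
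\[
y=\frac{\pi\omega^2\rho_f(\omega)}{b}>0,\qquad a=1-\frac{2\theta_*\log|\omega|}{\omega^2}>0.
\]
The Cauchy--Schwarz inequality gives $|p(i\omega)|^2\le y$. The identity $(A+i\omega)^{-1}Af=f-i\omega(A+i\omega)^{-1}f$ then shows that, for almost every $\omega$,
\begin{align*}
\frac\pi b\,\rho_{Af}(\omega)&=1-2\re p(i\omega)+y\\
&\ge y-1-\log y+2w(i\omega)\\
&\ge(1-a)y+\log a+2w(i\omega),
\end{align*}
where the last step is $ay-1\ge\log(ay)$. Note that $(1-a)y=(2\pi\theta_*/b)\log|\omega|\,\rho_f(\omega)$ and that $\int_{\mathbb R}\log a\,d\omega=2\Phi(\theta_*)=0$. Integrating over $\omega$ and using \eqref{eq:ell} and \eqref{eq:sub} gives
\[
\|Af\|^2\ge2\theta_*\ell .
\]
Finally, apply this inequality to $tA$ with $\log t=\frac12-\ell$. The result is $e^{1-2\ell}\|Af\|^2\ge\theta_*$, which is the claim.
\end{proof}

\subsection{The logarithm and the modulus}

\begin{lemma}\label{lem:modulus}
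If $A$ is strictly accretive, then $\|(\log A)_\add-\log|A|\|\le\pi/2$.
\end{lemma}

\begin{proof}
Let $S=A_\add$, and associate to a vector $f$ the function $F(x)=\sqrt2\,S^{1/2}e^{-xA}f$ on $(0,\infty)$. Since $\frac{d}{dx}\|e^{-xA}f\|^2=-\|F(x)\|^2$, the map $f\mapsto F$ is an isometry into the vector-valued space $L^2(0,\infty)$. It sends $e^{-uA}f$ to $F(\cdot+u)$ and $Af$ to $-F'$. Hence, for $t>0$,
\begin{equation}\label{eq:res1}
\ip{f}{(t+A)^{-1}f}=\int_0^\infty e^{-tu}\ip{f}{e^{-uA}f}\,du=\frac12\iint e^{-t|x-y|}\ip{F(x)}{F(y)}\,dx\,dy.
\end{equation}
Enlarging the domain of the following supremum to the whole Sobolev space on $(0,\infty)$ gives
\begin{align}
\ip{f}{(t^2+A^*A)^{-1}f}&=\sup_g\big[2\ip fg-t^2\|g\|^2-\|Ag\|^2\big]\notag\\
&\le\sup_G\big[2\ip FG-t^2\|G\|^2-\|G'\|^2\big]\notag\\
&=\iint\frac{e^{-t|x-y|}+e^{-t(x+y)}}{2t}\ip{F(x)}{F(y)}\,dx\,dy.\label{eq:res2}
\end{align}
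The last kernel is the Green's function of $t^2-d^2/dx^2$ with a Neumann boundary condition. Multiply \eqref{eq:res2} by $t$, subtract \eqref{eq:res1}, and integrate over $t>0$. Because
\[
\int_0^\infty\big[t(t^2+A^*A)^{-1}-(t+A)^{-1}\big]dt=\log A-\log|A|,
\]
this yields
\[
\ip{f}{(\log A-\log|A|)f}\le\frac12\iint\frac{\|F(x)\|\,\|F(y)\|}{x+y}\,dx\,dy\le\frac\pi2\|f\|^2
\]
by Hilbert's inequality \citep[Chapter IX]{Hardy1952}. The opposite bound follows by applying this one to $(A^*)^{-1}$, which has modulus $|A|^{-1}$ and logarithm $-(\log A)^*$.
\end{proof}

\section{Spectral Equivalence}

\subsection{The inequalities}
\label{app:equiv}

\begin{proof}[Proof of the inequalities in Theorems~\ref{thm:single} and~\ref{thm:spectrum}]
Let $A=I-\gamma P$. Applying Lemma~\ref{lem:vector} to $A$ and to $M=A^{-1}$ gives the two sides of \eqref{eq:single}. Applying it to their adjoints gives the time-reversed version. Now minimize each term of \eqref{eq:single} over the unit vectors of a $j$-dimensional space, and take the supremum over such spaces. By \eqref{eq:maxmin} and \eqref{eq:inverse}, the result is $\sigma_j(M)/K\le e^{\lambda_j(H)}\le K\sigma_j(M)$, which is \eqref{eq:spectrum}. Equation~\eqref{eq:operator} is Lemma~\ref{lem:modulus} for $M$ and $M^*$.
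\end{proof}

Only strict accretivity was used here. Thus \eqref{eq:spectrum} holds for every strictly accretive $A$, with $M=A^{-1}$ and $H=-(\log A)_\add$.

\subsection{Optimality of the constants}
\label{app:sharp}

Let $s_t=(\zeta_t,\zeta_{t-1},\dots)$ be the history of a sequence of independent uniform random signs. This is a stationary Markov process. Identify a real sequence $c\in\ell^2$ with the feature $\sum_{m\ge0}c_m\zeta_{t-m}$, which has the same norm. These features form a subspace that is invariant under $P$ and $P^*$, on which $P(c_0,c_1,\dots)=(c_1,c_2,\dots)$.

Write $c(z)=\sum_mc_mz^m$ and $d=|1-z|$. In this subsection, an integral without limits denotes the average over the unit circle. Parseval's identity gives
\begin{equation}\label{eq:shift}
\|(I-P)c\|^2=\int d^2|c|^2-c_0^2,\qquad h(c)=-\int\log|1-\gamma z|\,|c|^2 .
\end{equation}
If $c(z)$ is bounded, then $h(c)\to-\int|c|^2\log d$ as $\gamma\to1$.

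\begin{proof}[Proof that $K$ is best possible]
Fix $\theta\in(\theta_*,e)$, and for $\delta>0$ let $a=d^2-2\theta\delta^2\log(d/\delta)$. This function is bounded below by $\theta\delta^2(1-\log\theta)>0$. Using $\int\log d=0$ and substituting $x=d/\delta$ gives
\[
\int\log a=\frac\delta\pi\int_0^{2/\delta}\frac{\log(1-2\theta x^{-2}\log x)}{\sqrt{1-\delta^2x^2/4}}\,dx=\frac\delta\pi\big(\Phi(\theta)+o(1)\big)\qquad(\delta\to0).
\]
Indeed, dominated convergence applies on $x\le1/\delta$, and the remaining range contributes $O(\delta\log(1/\delta))$ to the integral over $x$. Since $\Phi(\theta)<0$, one can fix $\delta$ such that $\int\log a<0$.

Let $c(z)$ be the outer function with $|c|^2=1/a$ on the circle and $c_0>0$. It is bounded, its coefficients are real because $a(\bar z)=a(z)$, and $c_0^2=\exp(-\int\log a)>1$. Put $\ell=\|c\|^{-2}\int|c|^2\log d$. Since $\int a|c|^2=1$, \eqref{eq:shift} gives
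\[
\frac{\|(I-P)c\|^2}{\|c\|^2}=\frac{1-c_0^2}{\|c\|^2}+2\theta\delta^2(\ell-\log\delta)<\theta e^{2\ell-1},
\]
where the last step uses $y\le e^{y-1}$ with $y=2(\ell-\log\delta)$. For $g=c/\|c\|$ and $\gamma$ close to $1$, it follows that $e^{h(g)}\|g-\gamma Pg\|<\sqrt{\theta/e}$. So \eqref{eq:single} fails with the constant $\sqrt{e/\theta}$, which tends to $K$ as $\theta\downarrow\theta_*$.
\end{proof}

\begin{proof}[Proof that $\pi/2$ is best possible]
Let $c$ be a finitely supported unit vector and let $B=(I-P)^*(I-P)$. The even extension $c_{-1-m}=c_m$ identifies $B$ with the Laplacian on $\mathbb Z$, whose symbol is $d^2$, restricted to even sequences. Since $-\log d=\sum_{n\ne0}z^n/(2|n|)$,
\[
\lim_{t\downarrow0}\,-\tfrac12\ip{c}{\log(B+t)c}=\sum_{m\ne n}\frac{c_mc_n}{2|m-n|}+\sum_{m,n}\frac{c_mc_n}{2(m+n+1)},
\]
where $m,n\ge0$. The first sum is the limit of $h(c)$ as $\gamma\to1$. For every $t>0$,
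\[
\log|M^*|\succeq-\tfrac12\log\big((I-\gamma P)^*(I-\gamma P)+t\big),
\]
and the right-hand side converges in norm to $-\frac12\log(B+t)$ as $\gamma\to1$. Consequently,
\[
\liminf_{\gamma\to1}\ip{c}{(\log|M^*|-H)c}\ge\frac12\sum_{m,n}\frac{c_mc_n}{m+n+1}.
\]
The supremum of the right-hand side over $c$ is $\pi/2$, because the constant $\pi$ in Hilbert's inequality is sharp. Reversing the process gives the same conclusion for $|M|$.
\end{proof}

\section{Successor Features}

\subsection{Approximation of value functions}
\label{app:main}

\begin{lemma}\label{lem:approx}
Let $A$ be strictly accretive, and let $V$ have dimension $J$ and suboptimality $\eta$ with respect to $H=-(\log A)_\add$. Put $c=K^2e^\eta$ and $N=(a+A)^{-1}$, where $a\ge0$. Then
\[
\sigma_j\big((I-E_{NV})N\big)\le C\,\sigma_{J+j}(N),
\]
where $C=c$ if $a=0$, and $C=\sqrt{1+c^2}$ in general.
\end{lemma}

\begin{proof}
Write $\lambda_i=\lambda_i(H)$, and let $\mu_i$ be the corresponding values for the compression of $H$ to $V^\perp$. Every space of dimension $J+i$ meets $V^\perp$ in dimension at least $i$, so $\mu_i\ge\lambda_{J+i}$. Applying Ky Fan's principle to an orthonormal basis of $V$, together with $j$ orthonormal vectors in $V^\perp$, gives
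\[
\Big(\sum_{i\le J}\lambda_i-\eta\Big)+\sum_{i\le j}\mu_i\le\sum_{i\le J+j}\lambda_i.
\]
Hence the non-negative differences $\mu_i-\lambda_{J+i}$ sum to at most $\eta$. Put $x=1/\sigma_{J+j}(A^{-1})$. Then \eqref{eq:spectrum} yields
\begin{equation}\label{eq:mu}
e^{\mu_j}\le e^{\lambda_{J+j}+\eta}\le Ke^\eta/x.
\end{equation}

Let $R=(I-E_{NV})N$ and $0<t<\sigma_j(R)=\sigma_j(R^*)$. There is a $j$-dimensional space on which $\|N^*(I-E_{NV})u\|\ge t\|u\|$. Its image $U$ under $I-E_{NV}$ is a $j$-dimensional subspace of $(NV)^\perp$ on which $\|N^*u\|\ge t\|u\|$. It follows that $N^*U$ is a $j$-dimensional subspace of $V^\perp$, whose unit vectors satisfy $\|(a+A^*)f\|\le1/t$.

By the definition of $\mu_j$, one of these unit vectors has $\ip f{Hf}\le\mu_j$. For this vector, Lemma~\ref{lem:vector} applied to $A^*$ and \eqref{eq:mu} give $\|A^*f\|\ge e^{-\mu_j}/K\ge x/c$. Since $\ip f{A^*f}\ge0$,
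\[
t^{-2}\ge\|(a+A^*)f\|^2\ge a^2+x^2/c^2.
\]
On the other hand, \eqref{eq:inverse} shows that $1/\sigma_{J+j}(N)\le a+x$. Therefore
\[
\frac{t}{\sigma_{J+j}(N)}\le\frac{a+x}{\sqrt{a^2+x^2/c^2}}.
\]
The right-hand side equals $c$ if $a=0$, and it is at most $\sqrt{1+c^2}$ by the Cauchy--Schwarz inequality. Letting $t\uparrow\sigma_j(R)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:main} is Lemma~\ref{lem:approx} with $A=I-\gamma P$ and $a=0$. Since $A^*$ has the same $H$, the same bound holds for $(I-E_{M^*V})M^*$, and hence for its adjoint $M(I-E_{M^*V})$. Now
\[
M-E_{MV}ME_{M^*V}=(I-E_{MV})M+E_{MV}M(I-E_{M^*V}).
\]
The two terms have orthogonal ranges, and each has norm at most $K^2e^{\eta(V)}\sigma_{J+1}(M)$. This gives \eqref{eq:twosided}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizons}]
With $A=I-\gamma P$ and $a=\gamma/\gamma'-1$, the operator $M'$ is a positive multiple of $(a+A)^{-1}$. The first claim therefore follows from Lemma~\ref{lem:approx}, and $1+K^4<97/16<25/4$.

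For a finite ergodic chain, let $L_0$ be the space of zero-mean functions. On $L_0$ the operator $A=I-P$ is strictly accretive, since $\ip f{Af}=\frac12\mathbb E[(f(s_1)-f(s_0))^2]$ is positive for non-constant $f$. The spectral radius of $P$ on $L_0$ is less than $1$, so $-(\log A)_\add=\sum_\tau(P^\tau)_\add/\tau$ there. Apply Lemma~\ref{lem:approx} on $L_0$ with $J-1$ features, $\eta=0$, and $a=1/\gamma'-1$. Both $L_0$ and the constants are invariant under $M'$, and the error operator vanishes on the constants because they belong to $M'V$. The constants also carry the largest singular value of $M'$, so $\sigma_{J-1+j}(M'|_{L_0})=\sigma_{J+j}(M')$. This gives the second claim.
\end{proof}

\subsection{Restricted function spaces}
\label{app:restricted}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
Choose a $J$-dimensional space $V'\subseteq\mathcal F$ that contains all $E_{\mathcal F}e_j$, with orthonormal basis $g_1,\dots,g_J$. Then $\dist(e_j,V')=\dist(e_j,\mathcal F)$. Let $q_i$ be the component of $g_i$ orthogonal to $e_1,\dots,e_J$. Then
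\[
\sum_i\|q_i\|^2=J-\sum_{i,j}\ip{g_i}{e_j}^2=\sum_j\dist(e_j,V')^2=\xi^2.
\]
Since $h(g_i)=\sum_j\lambda_j(H)\ip{g_i}{e_j}^2+\ip{q_i}{Hq_i}$,
\[
\eta(V')=\sum_j\lambda_j(H)\dist(e_j,V')^2-\sum_i\ip{q_i}{Hq_i}\le2\|H\|\,\xi^2.
\]
Finally, $\|H\|\le\sum_\tau\gamma^\tau/\tau=\log\frac1{1-\gamma}$, and $\eta(V)\le\eta(V')$ because $V$ is optimal in $\mathcal F$. The bound on the loss follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of Other Choices}

The first two proofs use finite chains with uniform $\nu$ for which $P$ has an orthonormal basis of complex eigenvectors, called modes. A mode with eigenvalue $z$ contributes the singular value $1/|1-\gamma z|$ to $M$. It is an eigenvector of $F_\kappa$ with eigenvalue, or score,
\[
u(z)=\re\sum_{\tau\ge1}\kappa_\tau z^\tau.
\]
Since $u(\bar z)=u(z)$, selecting all modes whose score exceeds a threshold defines a real space $V$. This is the unique solution space of its dimension $J$. Moreover, $MV=V$, and the non-zero singular values of $R_{MV}$ are those contributed by the rejected modes.

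\subsection{SFA, $\tau$SFA, and LFSFA}
\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Put $\varepsilon=1-\gamma$ and $\delta=1-\beta$. The chains below are disjoint unions of two components, and they satisfy the claimed bounds strictly. Adding a small probability of jumping to a uniformly random state makes them ergodic and preserves $\nu$. It also preserves the bounds and the uniqueness of $V$, by continuity and the gap $\lambda_J(F_\kappa)>\lambda_{J+1}(F_\kappa)$.

The first component is always a deterministic cycle of length $n$, whose eigenvalues are the $n$-th roots of unity. Let $z=e^{2\pi i/n}$ and $d_n=|1-z|=2\sin(\pi/n)$. Then $d_3=\sqrt3$, and $\frac34d_n\le d_{n+1}<d_n$ for $n\ge3$. Also $|1-\gamma z|^2=\varepsilon^2+\gamma d_n^2$, and for LFSFA
\begin{equation}\label{eq:scores}
1+2u(z)=\frac{(1+\beta)\delta}{\delta^2+\beta d_n^2},\qquad1+2u(\gamma)=\frac{1+\beta\gamma}{\delta+\beta\varepsilon}.
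\end{equation}

\textit{Chain A.} The second component is a symmetric two-state chain with eigenvalues $1$ and $\gamma$. Let $t=\sqrt\varepsilon$ for SFA and $t=\sqrt{\varepsilon\delta}$ for LFSFA, and choose $n\ge3$ with $\frac34t\le d_n\le t$. Then $u(z)>u(\gamma)$. For SFA this holds because $u(z)=1-d_n^2/2$, and for LFSFA it follows from \eqref{eq:scores}. Select the modes with score above $u(\gamma)$. They include the eigenvalues $1,1,z,\bar z$, so $J\ge4$. Only the three eigenvalues $1,1,\gamma$ can contribute a singular value above $1/|1-\gamma z|$, and the mode with eigenvalue $\gamma$ is rejected. Hence
\begin{equation}\label{eq:chainA}
\loss(MV)\ge\frac{|1-\gamma z|}{1-\gamma^2}\ge\frac{\sqrt\gamma\,d_n}{2\varepsilon}>\frac{t}{4\varepsilon}.
\end{equation}
This proves the bound for SFA, and the second point when $\delta\ge\sqrt\varepsilon$.

For $\tau$SFA with $\tau\ge2$, use the same two components with $n=\tau$. Every mode has score $1$, except the one with eigenvalue $\gamma$. Select all but this mode. Some $\tau$-th root of unity has non-positive real part, so the smallest singular value $\sigma_{J+1}(M)$ is at most $1$. The loss is therefore at least $1/(1-\gamma^2)>1/(2\varepsilon)$.

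\textit{Chain B.} For the remaining cases of LFSFA, the second component consists of $n+1$ states that are resampled uniformly at every step. Its eigenvalues are $1$ and, with multiplicity $n$, $0$. Take the largest $n\ge3$ with $d_n^2>2\delta$, so that $d_n^2\le\frac{16}9\cdot2\delta<4\delta$. By \eqref{eq:scores}, the condition $d_n^2>2\delta$ is equivalent to $u(z)<0=u(0)$. Select the modes with score above $u(z)$, so that $J\ge n+2$. At most $n+1$ singular values of $M$ exceed $1$, and the mode with eigenvalue $z$ is rejected. Hence
\[
\loss(MV)\ge|1-\gamma z|^{-1}>(\varepsilon^2+4\delta)^{-1/2}.
\]
This is at least $(5\varepsilon)^{-1/2}$ if $\beta=\gamma$, and at least $5^{-1/2}\varepsilon^{-1/4}$ if $\delta<\sqrt\varepsilon$.
\end{proof}

\subsection{Uniqueness of the logarithmic filter}
\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Translation-invariant walks are diagonalized by the Fourier modes. If $\kappa_\tau=c\gamma^\tau/\tau$ with $c>0$, then $u(z)=-c\log|1-\gamma z|$. The rejected modes are then those with the smallest singular values, so the filter is exact.

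Conversely, let the filter be exact, and let $z,w$ be points of the open unit disc with $u(z)>u(w)$. For large $n$, both points lie in the interior of the convex hull of the $n$-th roots of unity. Each is therefore an eigenvalue of a walk on $\mathbb Z_n$ with a strictly positive step distribution. Running the two walks independently gives an ergodic walk on $\mathbb Z_n^2$ that has both eigenvalues. Select its modes with score above $u(w)$. By exactness, the singular values of the rejected modes have the smallest possible sum. Exchanging the rejected mode $w$ for the selected mode $z$ cannot reduce this sum, so $|1-\gamma z|\le|1-\gamma w|$.

The condition $u(z)>u(w)$ is preserved under small changes of $z$, so the last inequality must be strict. Thus $u$ is a non-increasing function of $|1-\gamma z|$. In the conformal coordinate $\zeta=-\log(1-\gamma z)$ near $0$, the function $u$ is harmonic, depends only on $\re\zeta$, and vanishes at $0$. Hence $u=c\re\zeta$ with $c\ge0$. Comparing power series for real $z$ gives $\kappa_\tau=c\gamma^\tau/\tau$, and $c>0$ because the filter is non-zero.
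\end{proof}

\subsection{Direct use of time-symmetric features}
\label{app:direct}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $\varepsilon=1-\gamma$. The chain moves around the cycle $a\to c\to b\to a$. At each step it leaves $a$ or $b$ with probability $\varepsilon$, and it leaves $c$ with probability $1$. It is ergodic, with $(\nu_a,\nu_b,\nu_c)=(1,1,\varepsilon)/(2+\varepsilon)$, and its reversal is obtained by exchanging $a$ and $b$. Write $\mathbf 1_s$ for the indicator of the state $s$. Since $\ip{\mathbf 1_c}{P\mathbf 1_c}=0$, it follows that $\sigma_3(M)=\|I-\gamma P\|^{-1}\le1$.

Let $f$ be a unit vector orthogonal to $V$. The maximum in the theorem equals $X=\max\{\|M^*f\|,\|Mf\|\}$. The function $(I-P)\mathbf 1_a$ takes the values $\varepsilon,-\varepsilon,0$, so $\|(I-\gamma P)\mathbf 1_a\|\le2\varepsilon$. Therefore
\[
|\ip f{\mathbf 1_a}|=|\ip{M^*f}{(I-\gamma P)\mathbf 1_a}|\le2\varepsilon X.
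\]
The same argument for the reversed chain gives $|\ip f{\mathbf 1_b}|\le2\varepsilon X$, and for the constant function it gives $|\ip f{\mathbf 1}|\le\varepsilon X$. Consequently $|\ip f{\mathbf 1_c}|\le5\varepsilon X$. Since every state has probability at least $\varepsilon/3$,
\[
1=\sum_s\frac{\ip f{\mathbf 1_s}^2}{\nu_s}\le\frac3\varepsilon(4+4+25)\,\varepsilon^2X^2=99\,\varepsilon X^2.
\]
Thus $X\ge\frac1{10}\varepsilon^{-1/2}\ge\frac1{10}\varepsilon^{-1/2}\sigma_3(M)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barreto et~al.(2017)]{Barreto2017}
Barreto, A., Dabney, W., Munos, R., Hunt, J.~J., Schaul, T., van Hasselt, H., \& Silver, D. (2017). Successor features for transfer in reinforcement learning. \textit{Advances in Neural Information Processing Systems}, 30.

\bibitem[Blaschke et~al.(2006)]{Blaschke2006}
Blaschke, T., Berkes, P., \& Wiskott, L. (2006). What is the relation between slow feature analysis and independent component analysis? \textit{Neural Computation}, 18, 2495--2508.

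\bibitem[B\"ohmer et~al.(2013)]{Boehmer2013}
B\"ohmer, W., Gr\"unew\"alder, S., Shen, Y., Musial, M., \& Obermayer, K. (2013). Construction of approximation spaces for reinforcement learning. \textit{Journal of Machine Learning Research}, 14, 2067--2118.

\bibitem[Chatterjee(2023)]{Chatterjee2023}
Chatterjee, S. (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

\bibitem[Cohen(1988)]{Cohen1988}
Cohen, J.~E. (1988). Spectral inequalities for matrix exponentials. \textit{Linear Algebra and its Applications}, 111, 25--28.

\bibitem[C\^ot\'e-Gauthier et~al.(2026)]{Cote2026}
C\^ot\'e-Gauthier, \'E., Precup, D., \& Pr\'emont-Schwarz, I. (2026). Grid cells as spectral successor features: A reusable basis for continual reinforcement learning. arXiv:2611.26504.

\bibitem[Dayan(1993)]{Dayan1993}
Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. \textit{Neural Computation}, 5, 613--624.

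\bibitem[Drury \& Lin(2014)]{Drury2014}
Drury, S., \& Lin, M. (2014). Singular value inequalities for matrices with numerical ranges in a sector. \textit{Operators and Matrices}, 8, 1143--1148.

\bibitem[Fedus et~al.(2019)]{Fedus2019}
Fedus, W., Gelada, C., Bengio, Y., Bellemare, M.~G., \& Larochelle, H. (2019). Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.

\bibitem[Franzius et~al.(2007)]{Franzius2007}
Franzius, M., Sprekeler, H., \& Wiskott, L. (2007). Slowness and sparseness lead to place, head-direction, and spatial-view cells. \textit{PLoS Computational Biology}, 3, e166.

\bibitem[Garnett(2007)]{Garnett2007}
Garnett, J.~B. (2007). \textit{Bounded analytic functions} (revised ed.). Springer.

\bibitem[Hardy et~al.(1952)]{Hardy1952}
Hardy, G.~H., Littlewood, J.~E., \& P\'olya, G. (1952). \textit{Inequalities} (2nd ed.). Cambridge University Press.

\bibitem[Hermon(2023)]{Hermon2023}
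Hermon, J. (2023). Relaxation times are stationary hitting times of large sets. arXiv preprint.

\bibitem[Kato(1961a)]{Kato1961a}
Kato, T. (1961a). Fractional powers of dissipative operators. \textit{Journal of the Mathematical Society of Japan}, 13, 246--274.

\bibitem[Kato(1961b)]{Kato1961b}
Kato, T. (1961b). A generalization of the Heinz inequality. \textit{Proceedings of the Japan Academy}, 37, 305--308.

\bibitem[Kato(1971)]{Kato1971}
Kato, T. (1971). On an inequality of Hardy, Littlewood, and P\'olya. \textit{Advances in Mathematics}, 7, 217--218.

\bibitem[Le~Lan et~al.(2023)]{LeLan2023}
Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M.~G., \& Dabney, W. (2023). Bootstrapped representations in reinforcement learning. \textit{International Conference on Machine Learning}.

\bibitem[Lorpaiboon et~al.(2020)]{Lorpaiboon2020}
Lorpaiboon, C., Thiede, E.~H., Webber, R.~J., Weare, J., \& Dinner, A.~R. (2020). Integrated variational approach to conformational dynamics: A robust strategy for identifying eigenfunctions of dynamical operators. \textit{Journal of Physical Chemistry B}, 124, 9354--9364.

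\bibitem[Mahadevan \& Maggioni(2007)]{Mahadevan2007}
Mahadevan, S., \& Maggioni, M. (2007). Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. \textit{Journal of Machine Learning Research}, 8, 2169--2231.

\bibitem[No\'e \& N\"uske(2013)]{Noe2013}
No\'e, F., \& N\"uske, F. (2013). A variational approach to modeling slow processes in stochastic dynamical systems. \textit{Multiscale Modeling \& Simulation}, 11, 635--655.

\bibitem[Ollivier(2025)]{Ollivier2025}
Ollivier, Y. (2025). Which features are best for successor features? arXiv:2502.10790.

\bibitem[Seabrook \& Wiskott(2024)]{Seabrook2024}
Seabrook, E., \& Wiskott, L. (2024). What is the relation between slow feature analysis and the successor representation? arXiv:2409.16991.

\bibitem[Sprekeler(2011)]{Sprekeler2011}
Sprekeler, H. (2011). On the relation of slow feature analysis and Laplacian eigenmaps. \textit{Neural Computation}, 23, 3287--3302.

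\bibitem[Stachenfeld et~al.(2017)]{Stachenfeld2017}
Stachenfeld, K.~L., Botvinick, M.~M., \& Gershman, S.~J. (2017). The hippocampus as a predictive map. \textit{Nature Neuroscience}, 20, 1643--1653.

\bibitem[Sz.-Nagy \& Foias(1970)]{SzNagy1970}
Sz.-Nagy, B., \& Foias, C. (1970). \textit{Harmonic analysis of operators on Hilbert space}. North-Holland.

\bibitem[Touati et~al.(2023)]{Touati2023}
Touati, A., Rapin, J., \& Ollivier, Y. (2023). Does zero-shot reinforcement learning exist? \textit{International Conference on Learning Representations}.

\bibitem[Wiskott \& Sejnowski(2002)]{Wiskott2002}
Wiskott, L., \& Sejnowski, T.~J. (2002). Slow feature analysis: Unsupervised learning of invariances. \textit{Neural Computation}, 14, 715--770.

\bibitem[Wu \& No\'e(2020)]{WuNoe2020}
Wu, H., \& No\'e, F. (2020). Variational approach for learning Markov processes from time series data. \textit{Journal of Nonlinear Science}, 30, 23--66.

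\bibitem[Wu et~al.(2019)]{Wu2019}
Wu, Y., Tucker, G., \& Nachum, O. (2019). The Laplacian in RL: Learning representations with efficient approximations. \textit{International Conference on Learning Representations}.

\end{thebibliography}

\end{document}
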